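# Worst-Case Global Rounds of High-Dimensional Nonconvex Federated Learning Across $M$ Overlapping Centers: A $\log M$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-center federated learning works inside sub-centers in order to communicate rarely between them. With disjoint sub-centers and worst-case nonconvex losses, known lower bounds leave no gain over gradient descent. A natural remedy is overlap: each client joins many sub-centers, so that a typical sub-center is representative whatever the data are. We determine how much this can save.

Fix any family of $M$ sub-centers, each containing at most $1\%$ of the $n$ clients. We construct $L$-smooth losses with initial gap $\Delta$ on which every randomized algorithm needs $\tilde\Omega\big(L\Delta/(\varepsilon^2\log M)\big)$ global rounds to find an $\varepsilon$-stationary point, even with unlimited bandwidth. The losses depend on the family, the dimension is exponentially large, and gradients carry Gaussian noise of an arbitrarily small positive level $\sigma$. The hidden factors are polylogarithmic in $n$, $L\Delta/\varepsilon^2$, $\log(\varepsilon/\sigma)$ and the query budget per round.

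For small noise, an explicit family with at most $N$ clients per sub-center matches the bound up to such factors whenever $\lceil n/N\rceil\le M\le e^{\sqrt N}$. When the other parameters are polynomial in $n$, a polynomial saving in rounds therefore requires $\exp(n^{\Omega(1)})$ possible client groups.

**Keywords:** Hierarchical Federated Learning, Multi-Center, Round Complexity, Fingerprinting Codes

## 1. Introduction

Three-tier federated learning (FL) places sub-centers between the clients and a global center (Liu et al., 2020). Communication within a sub-center is fast, while communication across sub-centers is slow. HGA-FL (Xie et al., 2024) exploits this difference by running many synchronous rounds inside each sub-center between asynchronous global aggregations. Its analysis takes the sub-centers as given and assumes a bound on their diversity. This leaves a design question open: how many global rounds can be saved if the sub-centers are formed as well as possible?

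Distributed gradient descent uses $O(L\Delta/\varepsilon^2)$ rounds. For disjoint sub-centers, matching lower bounds split a chain of coordinates between two kinds of machines (Arjevani and Shamir, 2015, for convex losses; Patel et al., 2022, for nonconvex losses). If the sub-center Hessians differ by at most $\delta$ everywhere, then $L$ can be replaced by $\delta$ (Murata and Suzuki, 2021). Random allocation also helps, as Lee et al. (2015) show for convex losses using samples that are independent of the instance and used only once.

Overlap seems to offer these benefits without any assumption on the data. It arises when clients reach several edge servers (Liu et al., 2026), when data are replicated, and when groups are redrawn from a pool. With only $O(n^2)$ overlapping groups of size $N$, a typical group behaves as if $\delta=O(L/\sqrt N)$ at any fixed pair of points, for every instance (Proposition 1). The alternating chain also stops being hard, since a sub-center containing both kinds of clients traverses it alone.

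We show that, for nonconvex losses, the worst-case saving is nevertheless limited by the *logarithm of the number of groups*. Our contributions are as follows:

- **A lower bound for every pattern of overlap.** For any $M$ groups of at most $n/100$ clients, some instance requires $\tilde\Omega(L\Delta/(\varepsilon^2\log M))$ rounds. The result covers all randomized algorithms with a bounded number of noisy gradient queries, in sufficiently high dimension (Theorem 1).
- **A matching design.** An explicit family attains this rate up to logarithmic factors for $\lceil n/N\rceil\le M\le e^{\sqrt N}$ (Theorem 2 and Corollary 1).
- **A smooth objective that identifies who is optimizing it.** Each descent step must name a client whose data were used. After $O(\log M)$ steps, no single group is consistent with the names. Private audits enforce truthful naming without exposing the tracing secret through gradients.

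The lower bound uses a cyclic variant of the fingerprinting code of Boneh and Shaw (1998) and the weighting scheme of Littlestone and Warmuth (1994). Tracing a sample through adaptive answers is an idea from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). There the tracer is an outside party. Here it must be part of losses that the algorithm can differentiate, and it must create no additional stationary points. We also use the random embedding method of Woodworth and Srebro (2016) and Carmon et al. (2020).

## 2. Framework and System Model

Table 1 lists the notation of the main text.

**Table 1: Key notations and symbols.**

| Notation | Description |
|---|---|
| $n$, $M$, $N$ | Number of clients, number of sub-centers, capacity of a sub-center |
| $\mathcal S$ | Placement, the family of client sets of the sub-centers |
| $T$, $R$ | Number of global rounds, number of steps inside a sub-center |
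| $Q$, $\sigma$ | Query budget, gradient noise level |
| $G$ | $L\Delta/\varepsilon^2$ |
| $P$ | $\max\{n,Q,G,\ln(\varepsilon/\sigma)\}$ |

### 2.1. Model Aggregation Objective

Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to find $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$, where

$$F(w)=\frac1n\sum_{i=1}^nF_i(w).$$

A *placement* $\mathcal S$ is a family of at most $M$ nonempty subsets of $[n]$, each of size at most $N$. The sets may overlap arbitrarily. Disjoint sets of equal size that cover $[n]$ give the objective and architecture of Xie et al. (2024).

### 2.2. Sub-center Local Method

The following batches make overlap useful. They are the two-point samples of Chor and Goldreich (1989). Fix a prime $p\in[n,2n]$, represent residues modulo $p$ by $1,\dots,p$, and put $F_i=0$ for $i>n$. A *progression* of length $R\le n$ is a list $B=(a,a+b,\dots,a+(R-1)b)$ modulo $p$. A random progression has independent uniform $a,b$. Define

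$$F_B=\frac{p}{nR}\sum_{i\in B}F_i .$$

**Proposition 1** *If every $F_i$ is $L$-smooth, then for fixed $w,w'$ a random progression satisfies $\mathbb E\nabla F_B(w)=\nabla F(w)$ and*

$$\mathbb E\|\nabla(F_B-F)(w')-\nabla(F_B-F)(w)\|^2\le\frac{2L^2}{R}\|w'-w\|^2 .$$

### 2.3. Global Aggregation

A *$T$-round algorithm with budget $Q$* knows the placement and may use shared randomness. In each round it activates at most $Q$ sub-centers. Each active sub-center makes at most $Q$ adaptive oracle queries to its own clients. It sees all answers from earlier rounds and its own answers in the current round. All answers are shared when the round ends. The output is any function of the full history and the random bits. Computation and message length are unrestricted.

Algorithm 1 is one such method. Its placement has one sub-center for each union of $R$ progressions of length $R$, with indices above $n$ removed. It uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). We write $g_i$ for an oracle gradient, with $g_i=0$ for $i>n$.

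**Algorithm 1** Variance reduction over a fixed overlapping placement

1. Set $w_0=0$. Repeat steps 2–4 a total of $\lceil16G/R\rceil$ times.
2. **Global round.** Query each client once and form $v_0=\frac1n\sum_ig_i(w_0)$.
3. **Sub-center round.** Draw independent progressions $B_0,\dots,B_{R-1}$ and activate their union. For $s=0,\dots,R-1$, compute
$$w_{s+1}=w_s-\frac{v_s}{2L},\qquad v_{s+1}=v_s+\frac p{nR}\sum_{i\in B_s}\big(g_i(w_{s+1})-g_i(w_s)\big).$$
4. Record $w_0,\dots,w_{R-1}$ and set $w_0\leftarrow w_R$.
5. Output a uniformly random recorded point.

## 3. Convergence Analysis

### 3.1. Assumptions

**Assumption 1** *(Smoothness and gap). Every $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Assumption 2** *(Oracle). A query $(i,w)$ returns $F_i(w)$ and $g_i(w)=\nabla F_i(w)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I/d)$ is drawn afresh and $\sigma>0$.*

The total noise variance is $\sigma^2$. It may be exponentially small, because the lower bound depends on it only through $\ln\ln(\varepsilon/\sigma)$.

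### 3.2. Main Theorem and Analysis

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $1\le N\le n/100$ and $M\ge2$, fix any placement, and suppose that*

$$1\le T\le\frac{c\,L\Delta}{\varepsilon^2\,\ln M\,\ln^5P}. \tag{1}$$

*Then there are a dimension $d\le\exp(P^{O(1)})$ and a distribution over instances satisfying Assumption 1 such that, under Assumption 2, every $T$-round algorithm with budget $Q$ has $\|\nabla F(\hat w)\|>\varepsilon$ with probability at least $0.9$.*

**Theorem 2** *Let Assumptions 1 and 2 hold with $\sigma\le\varepsilon/5$. Let $Q\ge2n$ and $1\le R\le\sqrt n$. Algorithm 1 uses a fixed placement of at most $(2n)^{2R}$ sub-centers of size at most $R^2$. In every dimension, it finds an $\varepsilon$-stationary point with probability at least $1/2$ in $2\lceil16G/R\rceil$ rounds.*

Let $T^*$ be the least number of rounds in which some placement and some algorithm succeed with probability at least $1/2$ on all instances in all dimensions.

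**Corollary 1** *If $N\le n/100$, $\lceil n/N\rceil\le M\le e^{\sqrt N}$, $Q\ge2n$ and $0<\sigma\le\varepsilon/5$, then for absolute constants $c,C>0$,*

$$\frac{c}{\ln^5P}\cdot\frac{L\Delta}{\varepsilon^2\ln M}\ \le\ T^*\ \le\ C\left(1+\ln n\cdot\frac{L\Delta}{\varepsilon^2\ln M}\right).$$

All proofs are in the Supplementary Material.

**Remark:** If $M$ and $P$ are polynomial in $n$, gradient descent is optimal up to $O(\ln^6n)$, however the sub-centers overlap. For $M\le Q$, all sub-centers may work in every round. Asynchronous methods such as HGA-FL are then covered for any fixed arrival pattern, by counting each global aggregation as a round, provided their local solves respect the query budget.

Large $M$ describes regrouping and client sampling, where $\mathcal S$ is the set of all groups that could be formed. Even regrouping in every round saves only a factor $\tilde O(\log M)$. Up to logarithms, each bit used to select a group buys one gradient step.

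Convex losses behave differently. Take the at most $4n^2$ progressions of length $N$, assume exact gradients, and put $\lambda=3L/\sqrt N$. Let $w^*$ minimize $F(w)+\frac\lambda2\|w-w_0\|^2$. Given a guess $u$, let a random sub-center compute the minimizer $w_B$ of the corrected objective of Shamir et al. (2014),

$$F_B(w)+\langle\nabla(F-F_B)(u),w\rangle+\tfrac\lambda2\|w-w_0\|^2 .$$

Strong convexity and Proposition 1 give $\mathbb E\|w_B-w^*\|^2\le\frac29\|u-w^*\|^2$. So logarithmically many rounds implement a proximal step of size $\sqrt N/(3L)$, in any dimension. Theorem 1 rules out a corresponding speedup for nonconvex losses.

## 4. Conclusion

In the high-dimensional noisy oracle model, $M$ overlapping sub-centers reduce the worst-case number of global rounds by a factor $\log M$, up to polylogarithmic terms, throughout the range of Corollary 1. The hard instance is chosen after the placement, so the lower bound does not cover a secret random placement. We also leave open exact gradients, polynomial dimension, sub-centers holding most of the clients, and the optimal rate for $\ln M\gg\sqrt N$.

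# Supplementary Material

## A. Proofs of the Upper Bounds

**Proof of Proposition 1.** The entries of a random progression are uniform and pairwise independent. For a uniform index $i$, the vector $\frac pn(\nabla F_i(w')-\nabla F_i(w))$ has mean $\nabla F(w')-\nabla F(w)$ and second moment at most $\frac pnL^2\|w'-w\|^2$. Averaging $R$ such vectors divides the variance by $R$. Unbiasedness of $\nabla F_B(w)$ follows from uniformity. ∎

**Proof of Theorem 2.** There are at most $p^{2R}$ unions, and they cover all clients. As in Proposition 1, each increment of $v_s$ is conditionally unbiased, with variance at most $\frac2R(L^2\|w_{s+1}-w_s\|^2+2\sigma^2)$. Hence

$$\mathbb E\|v_s-\nabla F(w_s)\|^2\le5\sigma^2+\frac1{2R}\sum_{u<R}\mathbb E\|v_u\|^2 .$$

Smoothness gives

$$F(w_{s+1})\le F(w_s)-\frac1{4L}\Big(\|\nabla F(w_s)\|^2+\tfrac12\|v_s\|^2-\|v_s-\nabla F(w_s)\|^2\Big).$$

Take expectations and sum over all steps, of which there are at least $16G$. The terms $\mathbb E\|v_s\|^2$ cancel, leaving $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2/4+5\sigma^2\le\varepsilon^2/2$. Markov's inequality finishes the proof. ∎

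**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, take $R=\lfloor\ln M/(2\ln2n)\rfloor\le\sqrt N$. If $R\ge1$, apply Theorem 2. Otherwise $\ln M<2\ln 2n$. In that case use any placement covering $[n]$ and run Algorithm 1 with $R=1$, whose iterates need only the queries in step 2. ∎

## B. The Hard Instance

We may assume $\sigma\le\varepsilon$, since an algorithm can add noise itself. The large absolute constants $C_1,C_2$ are fixed first, and $c$ in (1) is fixed last. The letter $C$ denotes absolute constants independent of these three. Constants in $O(\cdot)$ may depend on $C_1,C_2$.

Let $m$ be the power of two in $(n/4,n/2]$, and put

$$k=\lceil5\ln M\rceil\ge4,\qquad\alpha=\frac1{5m^2},\qquad\tau=\frac{\alpha}{100km},\qquad K_0=\lceil P^{C_2}\rceil .$$

Let $K=2^\ell$ be the least power of two that is at least $P^4K_0$. Put $h=\ell+1=O(\ln P)$ and $W=C_1h$. Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

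We use the inequality of Hoeffding (1963). If $X$ is the sum of $s$ draws, with or without replacement, from a population in an interval of length $b$, then $\Pr[|X-\mathbb EX|\ge x]\le2e^{-2x^2/(sb^2)}$.

### B.1. Tree and Owners

Consider a tree of depth $kT$. Each non-leaf $v$ has children $(v,y,j)$ for $y\in\{\pm1\}^K$ and $j\in[m]$. *Episode $t$* consists of the nodes of depths $(t-1)k,\dots,tk-1$ and the edges leaving them. A *start node* is a node whose depth is a multiple of $k$.

Each non-leaf $v$ has a list of $m$ distinct clients, its *owners*. The edge to $(v,y,j)$ *names* the $j$th owner. To define the list, give each $S\in\mathcal S$ the weight $50^{-x}$, where $x$ counts the edges above $v$ in its episode that name a client outside $S$. The owners are the first $m$ clients for which the sets containing that client carry at most $1/50$ of the total weight. They exist because at most $50N\le n/2$ clients fail this test.

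**Lemma 1** *On any path through a full episode, and for every $S\in\mathcal S$, at least $3k/4$ edges name clients outside $S$.*

*Proof.* Each edge multiplies the total weight by at most $1/50+1/50$. If $x$ edges name clients outside $S$, then $50^{-x}\le M25^{-k}\le e^{k/5}25^{-k}$. This gives $x\ge3k/4$. ∎

### B.2. Codes

Independently at each non-leaf, draw a uniform $b_0\in\{\pm1\}^K$ and a uniform ordered partition of $[K]$ into equal cells $D_1,\dots,D_m$. Obtain $b_j$ from $b_{j-1}$ by flipping the signs on $D_j$. Extend this by $D_{j+m}=D_j$ and $b_{j+m}=-b_j$. Row $b_j$, for $j\in[m]$, belongs to the $j$th owner. Define

$$\varphi_j(y)=\frac{\langle y,b_j\rangle}K,\qquad\bar\varphi=\frac1m\sum_{j=1}^m\varphi_j,\qquad\kappa_j=\varphi_{j+1}-2\varphi_j+\varphi_{j-1}.$$

**Lemma 2**

*(a) $\bar\varphi(b_{m/2})=1/2$.*

*(b) If $\bar\varphi(y)\ge1/5$, then $\max_j|\kappa_j(y)|\ge4\alpha$.*

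*(c) Fix $y$, $j$ and at most $nK_0$ positions. Conditional on the other rows and on $b_j$ at these positions, $\Pr[|\kappa_j(y)|>\alpha]\le2e^{-\alpha^2K/128}$.*

*Proof.* (a) Average $\varphi_j(b_{m/2})=1-2|j-m/2|/m$ over $j$.

(b) Any sequence with $a_{j+m}=-a_j$ satisfies $\max|a_j|\le\frac m2\max|a_{j+1}-a_j|$. Two applications give $1/5\le(m^2/4)\max|\kappa_j|$.

(c) Given the other rows, $E=D_j\cup D_{j+1}$ is known, and $D_j$ is a uniform half of $E$. Moreover,

$$\kappa_j(y)=\frac4K\sum_{\iota\in E}y_\iota b_{j-1,\iota}\Big(\mathbf 1[\iota\in D_j]-\frac12\Big).$$

Suppose $z$ positions of $E$ are revealed. They contribute at most $z/2$ in absolute value to the sum. Over the other positions, the quantities $|\Pr[\iota\in D_j]-1/2|$ add up to at most $z/2$. So the conditional mean of $\kappa_j$ is at most $4nK_0/K\le\alpha/2$ in absolute value. Apply Hoeffding's inequality to a deviation of $\alpha K/8$ in the sum. ∎

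### B.3. Private Audits

At each non-leaf, each client $i$ independently samples $K_0$ positions with replacement. The codes and samples are the *secrets*. Let $\kappa_j^i(y)$ be the average of $y_\iota(b_{j+1}-2b_j+b_{j-1})_\iota$ over this sample. It is an unbiased estimate of $\kappa_j(y)$ with terms in $[-2,2]$. Client $i$ *errs* at $(v,y)$ if $\max_j|\kappa_j^i(y)-\kappa_j(y)|>\tau$.

The *value* of the edge to $(v,y,j)$ is $\operatorname{clip}(|\kappa_j(y)|/\alpha-1)$. Let $\pi(v,y)\in\mathbb R^m$ be the projection of $\big(\operatorname{clip}(|\kappa_j(y)|/\alpha-2)\big)_j$ onto the unit ball. Every edge in its support has value $1$.

For $u=(v,y,j)$, the *record* of $u$ is the path to $u$ from the start node of the episode of $v$. Put

$$B(u)=1+\sum_{\text{edges in the record}}\big(\text{value}-\tfrac12\big).$$

Define $B^i$ and $\pi^i$ in the same way, with $\kappa^i$ in place of $\kappa$. We classify nodes as follows.

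- A node is *flagged* if more than $n/100$ clients err somewhere on its record. For $u=(v,y,j)$, this does not depend on $j$.
- A node $u$ is *sound* if it is flagged or $B(u)\ge1/2$.
- A node is *good* if it is sound or is a start node.

Client $i$ assigns to $u=(v,y,j)$ a link weight and a credit,

$$(\beta_i(u),\gamma_i(u))=\begin{cases}(\pi_j(v,y),\,1)&\text{if $u$ is flagged},\\ \big(\pi^i_j(v,y),\,\operatorname{clip}B^i(u)\big)&\text{otherwise}.\end{cases}$$

There are two overrides. Every start node, including the root, has $\gamma_i=1$. A non-root start node that is not sound has $\beta_i=0$. In all cases $\beta_i\ge0$, $\sum_j\beta_i(v,y,j)^2\le1$ and $\gamma_i\in[0,1]$. Let $\bar\beta,\bar\gamma$ be the averages over all clients.

**Lemma 3**

*(a) If $v$ is good and $\bar\varphi(y)\ge1/5$, then the children $u=(v,y,j)$ with $\bar\gamma(u)\ge0.98$ satisfy $\sum_u\bar\beta(u)^2\ge0.98^2$.*

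*(b) If $u$ is not good, then $\bar\gamma(u)\le0.52$.*

*Proof.* At an unflagged node, at least $99\%$ of the clients never err on its record. These clients have $|B^i-B|\le0.01$ and $\|\pi^i-\pi\|\le0.01$. This proves (b).

For (a), Lemma 2(b) gives $\|\pi\|=1$. A child in the support of $\pi$ has edge value $1$. Since $v$ is good, this child is flagged or has $B\ge1$. It is therefore sound and has $\bar\gamma\ge0.99^2$. Also $\langle\bar\beta(v,y,\cdot),\pi\rangle\ge0.99^2$. Apply the Cauchy–Schwarz inequality. ∎

### B.4. Losses

Each node $v$ has a scalar variable $r_v$. Write $r^s$ for the vector of these variables at depth $s$. Each non-leaf also has a vector variable $x_I=x_{v,I}$, indexed by $\{\pm1\}^I$, for every dyadic interval $I\subseteq[K]$. These vectors assemble a string $y$ from its bits in $h$ levels. All variables together form $z\in\mathbb R^D$, where $D\le\exp(P^{O(1)})$.

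Fix $v$ and put $a_I=r_v\sqrt{|I|/K}$, so that $\sum_Ia_I^2=hr_v^2$. For a singleton $I$, let $J_I=a_I\big(x_I(1)+x_I(-1)\big)$. If $I$ has halves $I',I''$, put $\xi_I=(x_I,x_{I'},x_{I''},a_I)$ and

$$J_I=\frac{\big\langle x_I,\ (x_{I'}+a_Io_{I'})\otimes(x_{I''}+a_Io_{I''})\big\rangle}{\|\xi_I\|}+\|\xi_I\|^2 .$$

Here $o_I$ is the basis vector of the all-ones string, and $J_I=0$ when $\xi_I=0$.

The numerator $U_I$ comes from a trilinear form of norm at most $2$. The quotient rule therefore bounds the Hessian of $J_I$ by $C$ away from $\xi_I=0$. Since $J_I$ is positively homogeneous of degree two, it is $C$-smooth in $\xi_I$. On the nonnegative orthant, coordinatewise,

$$\nabla J_I=\frac{\nabla U_I}{\|\xi_I\|}+\Big(2-\frac{U_I}{\|\xi_I\|^3}\Big)\xi_I\ \ge\ \frac{\nabla U_I}{\|\xi_I\|}\ \ge\ 0. \tag{2}$$

For $y\in\{\pm1\}^I$, let $\theta_i(I,y)$ be the fraction of positions of $I$ at which $y$ agrees with the row of client $i$. Set $\theta_i=0$ if $i$ is not an owner. Let $\bar\theta$ be the average over the $m$ owners, so that $\bar\theta([K],y)=(1+\bar\varphi(y))/2$.

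Let $\mathcal C=\{(x,a):\|x\|\le a\}$. The squared distance to this convex cone is $2$-smooth. It is at least $\frac12(\|x\|-|a|)_+^2$, with equality for $a\ge0$. Define

$$\Phi_{i,v}=\sum_I\Big[W^2\operatorname{dist}^2\big((x_I,a_I),\mathcal C\big)-J_I-\frac W2\sum_y\theta_i(I,y)x_I(y)^2\Big]$$

and

$$\begin{aligned}f_i^0(z)={}&-r_{\rm root}+\sum_v\Phi_{i,v}-\sum_{u=(v,y,j)}\beta_i(u)\,x_{v,[K]}(y)\,r_u\\&-\frac{W^2}2\sum_u\gamma_i(u)r_u^2+4W^2\sum_{s=0}^{kT}(\|r^s\|-1)_+^2 .\end{aligned}$$

Different $\Phi_{i,v}$ use disjoint variables. Each $x_I$ occurs in at most two terms $J$, and $\sum_I a_I^2=hr_v^2$. The link term is a bilinear form of norm at most $1$. Hence $f_i^0$ is $L_1$-smooth with $L_1=CW^2h$.

Writing $z=z_+-z_-$ for the positive and negative parts, set

$$f_i=f_i^0+L_1\|z_-\|^2,\qquad L_0=3L_1,\qquad\Delta_0=5W^2(kT+1).$$

Let $f$ and $f^0$ be the averages over clients. Since $L_0\Delta_0=O(kT\ln^5P)$, condition (1) with small $c$ ensures that

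$$kT,\ L_0,\ \Delta_0\le P. \tag{3}$$

**Lemma 4** *Each $f_i$ is $L_0$-smooth, with $f_i(0)=0$ and $\|\nabla f_i(0)\|=1$. Moreover,*

$$f_i(z)\ge\|z\|^2-\Delta_0,\qquad\langle\nabla f_i(z),z\rangle\ge\|z\|^2-3\Delta_0 .$$

*Proof.* Only the two inequalities need proof. Let $Y^2=\sum_{v,I}(\|x_I\|-|a_I|)_+^2$, so that $\|x\|^2\le2h\|r\|^2+2Y^2$. The cone terms contribute at least $W^2Y^2/2$. The $J$, $\theta$ and link terms have total magnitude at most $CW(h\|r\|^2+Y^2)$. For large $C_1$, it follows that

$$f_i\ge\|z\|^2-|r_{\rm root}|-W^2\|r\|^2+4W^2\sum_s(\|r^s\|-1)_+^2 .$$

Now $(x-1)_+^2\ge x^2/2-1$ for $x\ge0$ gives the first inequality.

Apart from $-r_{\rm root}$ and the penalties $(\|r^s\|-1)_+^2$, all terms are positively homogeneous of degree two. Each such penalty $g$ satisfies $\langle\nabla g,z\rangle\ge2g$. Thus $\langle\nabla f_i,z\rangle\ge2f_i+r_{\rm root}$, which gives the second inequality. ∎

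## C. Every Stationary Point Reaches the Leaves

**Lemma 5** *Let $\eta=1/200$. For every choice of the secrets, $\|\nabla f(z)\|\le\eta/4$ implies $\|r^{kT}\|>1$.*

*Proof.* **Step 1: stationarity equations.** For $z\ge0$, write $e=-\nabla f^0(z)$, $\delta_I=(\|x_I\|-a_I)_+$ and $W'=Wm/n\ge W/4$. For $u$ at depth $s$, differentiation gives

$$\big(\lambda_I-W'\bar\theta(I,y)\big)x_I(y)=g_I(y)-e_I(y),\qquad\lambda_I=\frac{W^2\delta_I}{\|x_I\|}, \tag{4}$$

$$\big(\mu_s-W^2\bar\gamma(u)\big)r_u=g_u-e_u,\qquad\mu_s=\frac{8W^2(\|r^s\|-1)_+}{\|r^s\|}, \tag{5}$$

with $0/0=0$. Here $g_I$ collects the contributions of the $J$ and link terms. The number $g_u$ collects those of the $J$, cone, link and linear terms. By (2), every one of these contributions is nonnegative.

In particular, on the nonnegative orthant, a partial derivative of $f^0$ is nonpositive wherever its coordinate vanishes. For arbitrary $z$, this gives $\langle\nabla f^0(z_+),z_-\rangle\le0$, and hence $-\langle\nabla f(z),z_-\rangle\ge L_1\|z_-\|^2$. Therefore

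$$\|\nabla f^0(z_+)\|\le\|\nabla f(z)\|+3L_1\|z_-\|\le4\|\nabla f(z)\| .$$

It suffices to treat $z\ge0$ with $\|e\|\le\eta$.

**Step 2: size bounds.** Put $\varrho=\max\{1,\max_s\|r^s\|\}$. Fix a depth, and let $x,a,\delta,g$ collect $x_I,a_I,\delta_I,g_I$ over its nodes. Then

$$\|a\|\le\sqrt h\varrho,\qquad\|x\|\le\|a\|+\|\delta\|,\qquad\|g\|\le C(\|x\|+\|a\|)+\varrho .$$

Equation (4) gives $W^2\|\delta\|\le W\|x\|+\|g\|+\eta$. For large $C_1$, these bounds imply

$$\|\delta\|\le C\sqrt h\varrho/W,\qquad\|x\|+\|g\|\le C\sqrt h\varrho . \tag{6}$$

Consequently, at each depth the vector $(g_u)$ has norm at most $\sqrt h\,W^2\|\delta\|+Ch\varrho\le CW^2\varrho/C_1$. Choose $C_1$ so that $\|(g_u)\|+\eta\le W^2\varrho/200$. Then (5) gives $8(\varrho-1)\le\varrho+\varrho/200$. Thus

$$\varrho\le2,\qquad\|(g_u)\|+\eta\le W^2/100 . \tag{7}$$

**Step 3: one interval.** The *score* of a nonzero vector $x$ indexed by $\{\pm1\}^I$ is $\sum_y\bar\theta(I,y)x(y)^2/\|x\|^2$. Let $\psi_I$ be the score of $x_I$ if $\|x_I\|\ge a_I>0$, and let $\psi_I=0$ otherwise. Put $\psi_I^*=\max_y\bar\theta(I,y)$ for a singleton, and $\psi_I^*=(\psi_{I'}+\psi_{I''})/2$ otherwise.

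Let $E_I^2=\|e_I\|^2+\delta_I^2+\delta_{I'}^2+\delta_{I''}^2$, omitting the last two terms for a singleton. We claim that

$$a_I^2\psi_I^*\le a_I^2\psi_I+400E_I^2+\frac{4a_I(\|g_I\|+\|e_I\|)}W . \tag{8}$$

This is immediate if $E_I\ge a_I/20$, so assume the opposite. We first find a vector $\tilde g$ with $0\le\tilde g\le g_I$, norm at least $a_I/4$, and score at least $\psi_I^*$.

For a singleton, take $a_I$ times the basis vector of the better bit. Otherwise, let $b'=x_{I'}$ if $\|x_{I'}\|\ge a_{I'}$, and let $b'=a_Io_{I'}$ if not. Define $b''$ likewise and take $\tilde g=b'\otimes b''/\|\xi_I\|$. The three properties follow from (2), from $\|\xi_I\|\le\sqrt3a_I+E_I\le2a_I$, and from the fact that the score of a tensor product is the average of the two scores.

On the set $\{y:W'\bar\theta(I,y)\ge\lambda_I\}$, equation (4) gives $\tilde g\le e_I$. Since $\|e_I\|<\|\tilde g\|$, this set is not everything. Hence $\lambda_I>0$ and $\|x_I\|>a_I$. Splitting the score of $\tilde g$ over this set and its complement gives

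$$\psi_I^*\le\lambda_I/W'+16\|e_I\|^2/a_I^2 .$$

The inner product of (4) with $x_I$ gives $\lambda_I\le W'\psi_I+(\|g_I\|+\|e_I\|)/a_I$. Together these prove (8).

**Step 4: induction on depth.** We show that, at every depth $s$, $\|r^s\|>1$ and the good nodes satisfy $\sum r_v^2\ge1/2$. At the root, $g_u\ge1>\eta$, so (5) forces $\mu_0>0$ and the claim holds.

Assume the claim at depth $s<kT$. Sum (8) over all intervals and all good nodes at this depth. The sum telescopes, because $a_I^2\psi_I^*=a_{I'}^2\psi_{I'}+a_{I''}^2\psi_{I''}$. By Lemma 2(a), the singletons of node $v$ contribute at least $3r_v^2/4$. By (6) and (7), the error terms total at most $400\eta^2+C/C_1\le1/40$. Therefore

$$\sum_{v\text{ good}}r_v^2\,(\psi_{v,[K]}-0.6)\ge0.15\cdot\tfrac12-\tfrac1{40}=0.05 .$$

If $\psi_{v,[K]}>0.6$, then $\|x_{v,[K]}\|\ge r_v$, and strings with $\bar\theta\ge0.6$ carry at least a fraction $(\psi_{v,[K]}-0.6)/0.4$ of its squared norm. These are exactly the strings with $\bar\varphi\ge1/5$. Hence

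$$\sum_{v\text{ good}}\ \sum_{y:\,\bar\varphi(y)\ge1/5}x_{v,[K]}(y)^2\ge\frac18 .$$

At depth $s+1$ we have $g_u\ge\bar\beta(u)x_{v,[K]}(y)$. By Lemma 3(a), the restriction of $(g_u)$ to $\{\bar\gamma\ge0.98\}$ has norm at least $0.98/\sqrt8>\eta$. If $\mu_{s+1}\le0.98W^2$, then (5) would give $g_u\le e_u$ on this set, a contradiction. So $\mu_{s+1}>0.98W^2$, and in particular $\|r^{s+1}\|>1$.

Finally, take the inner product of (5) with $r^{s+1}$ and use (7). The mean of $\bar\gamma$ with weights $r_u^2$ is at least $0.97$. By Lemma 3(b), good nodes carry more than half of $\|r^{s+1}\|^2$. This completes the induction. ∎

## D. One Round Opens at Most One Episode

By padding, assume that each round has $Q$ slots, each holding a sub-center that makes $Q$ queries. Treat the output as a final query, so that there are $Q'=TQ^2+1$ in all. A query *sees* all queries of earlier rounds and the earlier queries of its own slot. The output sees every query.

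Define

$$\varepsilon_0=\frac{\eta}{48},\quad\rho=\frac{144\Delta_0}{\varepsilon_0^2},\quad\sigma_0=\frac{\sigma\varepsilon_0}\varepsilon,\quad H=\frac{2\rho}{\sigma_0},\quad\Gamma=(2L_0H)^{Q'},\quad\zeta=\Gamma^{-4}.$$

By (3), $\ln\Gamma\le CP^4$. A *script* specifies a sub-center for each slot, a client $i_q$ of that sub-center for each query, and coefficients $c_{qp}\in[-H,H]$ that vanish unless $q$ sees $p$. A sequence $(z_q)$ *follows* the script if

$$\Big\|z_q-\sum_pc_{qp}\nabla f_{i_p}(z_p)\Big\|\le\zeta\quad\text{for all }q. \tag{9}$$

**Lemma 6** *With probability at least $0.99$ over the secrets, every sequence that follows any script ends at a point with $\|r^{kT}\|<1$.*

The script may thus depend on the secrets in an arbitrary way.

*Proof.* We repeatedly use the elementary implication

$$u_q\le b+L_0H\sum_{p<q}u_p\ \text{ for all }q\quad\Longrightarrow\quad u_q\le(1+L_0H)^{q-1}b\le\Gamma b. \tag{10}$$

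**Step 1: an ideal sequence.** Define $f_i^{(t)}$ by modifying the weights of $f_i$ on the edges of episode $t$. Treat the nodes that these edges enter as unflagged, and set $\beta_i=0$ at depth $tk$. This function is still $L_0$-smooth.

If $z$ is supported on depths below $tk$, then so is $\nabla f_i^{(t)}(z)$. This gradient does not involve the secrets of later episodes. It involves those of episode $t$ only through the rows of client $i$, its samples, and the code entries at its sampled positions.

Fix a script. For a query $q$ in round $t$, put

$$\hat z_q=\sum_pc_{qp}\hat g_p,\qquad\hat g_q=\nabla f_{i_q}^{(t)}(\hat z_q).$$

Define the output $\hat z_{Q'}$ by the same sum. By induction, $\hat z_q$ is supported on depths below $tk$, and $\hat z_{Q'}$ vanishes at the leaves. By (10), $\|\hat z_q\|,\|\hat g_q\|\le\Gamma$. If $q$ belongs to sub-center $S$, then $\hat z_q$ depends on the secrets of episode $t$ only through the information just listed for members of $S$.

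**Step 2: exceptional pairs.** Fix such $q,t,S$. Call a pair $(v,y)$ in episode $t$ *exceptional* if one of the following holds:

1. Some client outside $S$ errs at $(v,y)$.
2. $|\kappa_j(y)|>\alpha$ for some row $j$ whose owner is outside $S$.

The *shadow* of $(v,y)$ consists of the coordinate $x_{v,[K]}(y)$ and all coordinates in the subtrees rooted at the nodes $(v,y,j)$. Let $\omega_q$ be the norm of $\hat z_q$ on the union of the exceptional shadows.

Consider a node whose record lies in episode $t$ and contains no exceptional pair. Only members of $S$ err on its record, so it is unflagged. If it has depth $tk$, Lemma 1 shows that at least $3k/4$ of its record edges have value zero. Then $B\le1-k/4\le0$, so the node is not sound. Its weights in $f_i$ and $f_i^{(t)}$ therefore agree.

It follows that $f_i-f_i^{(t)}$ is a quadratic form in the exceptional shadow coordinates, and

$$\|\nabla f_{i_q}(\hat z_q)-\hat g_q\|\le2L_0\omega_q . \tag{11}$$

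To bound $\omega_q$, treat each way of being exceptional separately. For case 1 and a client $i\notin S$, condition on all secrets except the sample of $i$ at $v$. This fixes $\hat z_q$, and Hoeffding's inequality bounds the probability of erring by $2me^{-K_0\tau^2/8}$.

For case 2 and a row $j$, condition on all secrets except that row at $v$, and also on its entries at the positions sampled by $S$. This again fixes $\hat z_q$, and Lemma 2(c) applies. Each coordinate lies in at most $k$ shadows of episode $t$. Hence

$$\mathbb E\,\omega_q^2\le k\Gamma^2\Big(2nm\,e^{-K_0\tau^2/8}+2m\,e^{-\alpha^2K/128}\Big). \tag{12}$$

**Step 3: all scripts at once.** The number of scripts whose coefficients are multiples of $\zeta$ is at most $(nM)^{Q'}\Gamma^{5Q'^2}\le e^{CP^{10}}$. Also $\tau\ge1/(500P^4)$. For large $C_2$, inequality (12), Markov's inequality and a union bound show that, with probability at least $0.99$, $\omega_q\le\zeta$ for all queries of all these scripts.

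On this event, take any sequence satisfying (9). Round its coefficients toward zero to multiples of $\zeta$, and let $(\hat z_q)$ be the ideal sequence of the rounded script. By (11),

$$\|z_q-\hat z_q\|\le L_0H\sum_{p<q}\|z_p-\hat z_p\|+Q'(2L_0H+\Gamma)\zeta+\zeta .$$

The last two terms total at most $3\Gamma^2\zeta$. By (10), $\|z_{Q'}-\hat z_{Q'}\|\le3/\Gamma<1$. Since $\hat z_{Q'}$ vanishes at the leaves, the lemma follows. ∎

## E. Proof of Theorem 1

**Step 1: embedding.** Let $Z=[U,\Xi]\in\mathbb R^{d\times(D+Q')}$ have independent $\mathcal N(0,1/d)$ entries, where $U$ has $D$ columns. Since $\mathbb E\|Z^\top Z-I\|_F^2\le2(D+Q')^2/d$, for large $d$ all singular values of $Z$ and $U$ lie in $[1/2,2]$ with probability at least $0.99$. If this fails for $U$, use zero losses. We count any failure of these bounds as a success for the algorithm.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3/4]$ and $0$ on $[1,\infty)$. Define

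$$F_i(w)=\chi(\|w\|/\rho)\,f_i(U^\top w)+\Lambda(\|w\|-\rho/2)_+^2 .$$

By Lemma 4, the first term is $CL_0$-smooth and has gradient norm at most $CL_0\rho$. Take $\Lambda$ to be a sufficiently large constant multiple of $L_0$. Then each $F_i$ is $L_2$-smooth with $L_2=CL_0$, we have $F(0)-\inf F\le\Delta_0$, and $\|\nabla F(w)\|>1$ whenever $\|w\|\ge3\rho/4$.

Suppose $\|\nabla F(w)\|\le\varepsilon_0$, and put $z=U^\top w$. Then $\|w\|<3\rho/4$, and $\nabla F(w)=U\nabla f(z)+bw$ for some $b\ge0$. If $b>0$, then $\|w\|\ge\rho/2$. In that case the inner product with $w$ and Lemma 4 give

$$\|z\|^2+b\|w\|^2\le3\Delta_0+\rho\le2\rho .$$

Thus $b\|z\|\le12/\sqrt\rho\le\varepsilon_0$ in either case. Multiplying the gradient identity by $U^\top$ gives $\|\nabla f(z)\|\le12\varepsilon_0=\eta/4$. By Lemma 5,

$$\|\nabla F(w)\|\le\varepsilon_0\quad\Longrightarrow\quad\|w\|<\rho\ \text{ and }\ U^\top w\text{ has }\|r^{kT}\|>1. \tag{13}$$

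**Step 2: every algorithm follows a script.** Fix the secrets and the algorithm's random bits. Realize the noise of query $q$ as $\sigma_0\Xi e_q$, where $e_q$ is the $q$th basis vector. For its query point $w_q$, put

$$z_q=U^\top w_q,\qquad\chi_q=\chi(\|w_q\|/\rho),\qquad h_q=\big(\chi_q\nabla f_{i_q}(z_q),\ \sigma_0e_q\big).$$

The oracle answer is determined by $i_q$, $w_q$, $Z^\top w_q$ and $Zh_q$.

Fix $q$, and list the queries that it sees in order, followed by $q$ itself. Each query on this list depends only on earlier answers on the list. The list therefore probes $Z$ adaptively, revealing first $Z^\top w_p$ and then $Zh_p$.

We use Gaussian conditioning, as in Bolthausen (2014). At any stage, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the vectors $w_p$ and $h_p$ probed so far. Conditionally, $\Pi Z\Pi'$ has the law it would have for a fresh copy of $Z$. This follows by induction, since each probe reveals linear functionals of an isotropic Gaussian and leaves the orthogonal component independent.

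Let $u_p$ be the unit Gram–Schmidt vector of $w_p$ on this list, or zero if $w_p$ adds no new direction. Then

$$\mathbb E\operatorname{dist}^2\big(Z^\top u_p,\ \operatorname{span}\{h_{p'}:p'\text{ precedes }p\text{ on the list}\}\big)\le(D+Q')/d .$$

Expand $w_q$ in the vectors $u_p$, and apply the Cauchy–Schwarz and Markov inequalities. For $d\ge100Q'^2(D+Q')\rho^2/\zeta^2$, with probability at least $0.99$, every $q$ with $\|w_q\|\le\rho$ satisfies

$$\operatorname{dist}\big(Z^\top w_q,\ \operatorname{span}\{h_p:q\text{ sees }p\}\big)\le\zeta .$$

Write the projection onto this span as $\sum_pc'_{qp}h_p$. Its norm is at most $2\rho$, and its $p$th noise coordinate is $\sigma_0c'_{qp}$. Hence $|c'_{qp}|\le H$. The first $D$ coordinates give (9), with $c_{qp}=c'_{qp}\chi_p$.

A query with $\|w_q\|>\rho$ has $\chi_q=0$ and contributes to no later sum. For such a query, replace $z_q$ and its coefficients by zero. The resulting sequence follows a script.

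By Lemma 6 and (13), the output is not $\varepsilon_0$-stationary, except with probability at most $0.03$. A dimension $d\le\exp(P^{O(1)})$ suffices, independently of the algorithm.

**Step 3: scaling.** Replace $F_i(w)$ by $(\varepsilon s/\varepsilon_0)F_i(w/s)$, where $s=\varepsilon L_2/(\varepsilon_0L)$. The new losses are $L$-smooth. The accuracy $\varepsilon_0$ and noise level $\sigma_0$ become $\varepsilon$ and $\sigma$. The initial gap is at most

$$\frac{\varepsilon^2L_2\Delta_0}{\varepsilon_0^2L}=O\Big(\frac{\varepsilon^2\,T\ln M\,\ln^5P}{L}\Big),$$

which is at most $\Delta$ by (1) when $c$ is small enough. This proves Theorem 1. ∎
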